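# The Cost of Redundant Heuristics in Non-Stationary Bandits with Reactive Breakpoints

Claude

*Autonomous unpublished manuscript*

Adaptive Large Neighborhood Search (ALNS) can select its heuristics with a non-stationary bandit. The usual analysis fixes the breakpoints in advance, although in ALNS the search itself causes them. We study what redundant heuristics cost when rewards react to the search after a lag of $\ell$ rounds. There are $T$ rounds, $K\le T$ arms, and at most $B\le T$ changes of mean, counted arm by arm. An unknown set of $d$ arms always contains a best arm. For fixed $d\ge2$ and known parameters, we prove that the minimax dynamic regret is, up to logarithmic factors,

$$\min\Big\{T,\ \sqrt{KBT},\ \sqrt{(B+K)T}+(K/\ell)^{1/4}T^{3/4}\Big\},$$

where the third entry is infinite for $\ell=0$. Without lag, redundant arms therefore cost as much as useful ones, while a single round of lag can change the exponent. The reactive instances behind this rate change only one arm. We also show that the upper bound fails if simultaneous changes are counted only once.

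## 1 Introduction

Anytime solvers for Multi-Agent Path Finding (MAPF) repeatedly destroy and repair part of a solution (Li et al. 2021). DyMAB (Sow et al. 2026) treats the destroy heuristics as the arms of a piecewise-stationary bandit. Its authors state a regret bound of $O(K\sqrt{TB\log T})$ for $K$ heuristics, $T$ iterations and $B$ breakpoints. They also remove two standard heuristics by hand, on the grounds that others subsume them. This suggests an improvement: a bound in which each breakpoint is paid for only by the few heuristics that are ever needed.

However, as Sow et al. point out, the solution evolves according to the heuristics that are selected. In a sequential solver, an accepted repair affects the very next iteration. When repairs run in parallel (Chan et al. 2024), several iterations may start before it takes effect. We idealize this delay as a *lag* of $\ell$ rounds and show that it governs how far the dependence on $K$ can be improved.

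Our contributions are 1) lower bounds for every lag, using instances in which only one arm changes; 2) a policy that, together with known bounds, matches them up to logarithmic factors when the number of needed arms is fixed, the parameters are known, and changes are counted arm by arm; and 3) a lower bound with a larger exponent of $T$ when simultaneous changes count once. All results concern the bandit model. We do not realize the instances on MAPF maps.

Section 2 discusses earlier work and Section 3 defines the model. Section 4 presents the policy, Section 5 proves the bounds, and Section 6 concludes.

## 2 Related Work

BALANCE (Phan et al. 2024) selects MAPF heuristics with stationary bandits. DyMAB adds reward windows, following Garivier and Moulines (2008). Without further structure, the optimal regret with $B$ breakpoints is $\sqrt{KBT}$ up to logarithmic factors (Auer et al. 2002; Audibert and Bubeck 2010).

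The closest work assumes that few arms are ever needed. Zheng et al. (2019) exploit this when losses are sparse. Their $\Omega(\sqrt{KBT})$ lower bound is stated without a limit on the number of arms the comparator uses. Azizi et al. (2022) improve on $\sqrt{KBT}$ for many tasks that share a few optimal arms. With known task boundaries and an identifiability assumption, they obtain $\tilde O(\sqrt{d(B+K)T})$. We show that this rate can fail by a polynomial factor when breakpoints react to the learner. To our knowledge, the dependence on the lag has not been determined before.

Adversaries that withdraw a good arm once it is noticed appear in Marinov and Zimmert (2021) and Qian and Wei (2026), where they obstruct adaptation to an unknown number of switches. A recent preprint (arXiv:2612.50364) hides a new optimum while keeping averaged feedback stationary, an idea we also use. Our main difficulty is to hide an arm with delayed information and few changes. In coding theory, Dey et al. (2016) found that one step of delay can sharply weaken an adversary.

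We use inverse-gap sampling (Abe and Long 1999; Foster and Rakhlin 2020), fixed-share forecasting (Herbster and Warmuth 1998), exponential weights (Auer et al. 2002), random tests at several time scales (Auer et al. 2019), and quadratic statistics and mixtures from testing (Ingster and Suslina 2003). The reset rule in Theorem 2 resembles the no-trade bands of Davis and Norman (1990).

## 3 Background

### 3.1 Problem Formalization

Throughout, $2\le K\le T$, $1\le B\le T$, $d\ge2$ and $\Lambda=\ln T$. Implied constants are absolute. In round $t$ the policy pulls an arm $A_t$ and receives a fresh sample $r_t\in[0,1]$ from that arm's current distribution. Arm $i$ has mean $\mu_i(t)$. Let $\mathcal F_t$ be the history of pulls and rewards through round $t$, which is empty for $t\le0$.

**Definition 1 (Lag).** *An environment has lag $\ell\ge0$ if its distributions in round $t$ are determined by a private random seed and $\mathcal F_{t-\ell-1}$.*

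**Definition 2 (Changes and redundancy).** *A change is a pair $(i,t)$ with $\mu_i(t)\ne\mu_i(t-1)$. A breakpoint is a round with at least one change. An essential set is a fixed set $D$ of arms that contains a best arm in every round of every run. The other arms are redundant.*

The dynamic regret is measured along the realized run:

$$R_T=\mathbb E\sum_{t=1}^T\Big(\max_i\mu_i(t)-\mu_{A_t}(t)\Big).$$

Let $R^*$ be its minimax value over environments with lag $\ell$, at most $B$ changes on every run, and an essential set of size at most $d$. The policy knows $T,K,B,d,\ell$, but not $D$.

Call an environment *simple* if all arms except at most one have fixed, constant means. Such an environment has an essential set of size at most two, and its changes and breakpoints coincide. To *cap* it, we freeze the means after the $B$-th change. Capping preserves the lag.

### 3.2 Known Bounds for Non-stationary Bandits

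**(F1)** There is a prior on stationary Bernoulli instances under which every policy has regret $\Omega(\min\{T,\sqrt{KT}\})$ (Auer et al. 2002, Theorem 5.1). Independent two-armed copies on $\lceil B/2\rceil$ nearly equal segments, with all other arms paying zero, give $\Omega(\sqrt{BT})$. Hence $R^*=\Omega(\sqrt{(B+K)T})$ for every lag.

**(F2)** Against adaptive adversaries, some policy has expected regret $O(\sqrt{KBT\ln(KT)})$ relative to the best sequence in hindsight with at most $B$ switches (Audibert and Bubeck 2010). The best arms can be chosen to form such a sequence, so $R^*=O(\sqrt{KBT\Lambda})$ for every lag.

## 4 Audited Heuristic Selection

Suppose $1\le\ell\le T$; a longer lag is treated as $T$. The policy forecasts every arm's mean and explores the arms whose forecasts are worst. It finds them by sampling an arm repeatedly before the environment can react.

### 4.1 Steps and Forecasts

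A *step* consists of two consecutive rounds in which the same arm is pulled. A leftover final round is played arbitrarily.

Each arm $i$ has a forecast $f_s(i)$ at step $s$, computed from the rewards *fed* to it. The forecaster has a prior on sequences in $\{0,1/T,\dots,1\}$: the first value is uniform, and each later value is redrawn uniformly with probability $1/T$ and otherwise repeated. Each sequence is weighted by its prior times $e^{-\mathrm{loss}/2}$, where loss is its squared error on the rewards fed so far. The forecast is the weighted mean of the next value.

### 4.2 Auditors

Let $L$ be the largest power of two with $2L\le\ell+1$. For each length $1,2,4,\dots,L$, divide the steps into consecutive *blocks* of that length, truncating the last. Each length has one *coarse auditor*, and length $L$ also has one *fine auditor*. There are $m=O(\Lambda)$ auditors, and the fine auditor has $N\le2T/\ell+1$ blocks.

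An auditor keeps a distribution $w$ over arms, initially uniform. In each block it logs triples $(f_s,r_s,r'_s)$, consisting of a forecast and two rewards of one target arm. With $\bar r$ and $\bar r'$ the averages of the first and second logged rewards, it computes

$$X=\sum_{s\text{ logged}}(\bar r-f_s)(\bar r'-f_s).$$

An empty log gives $X=0$. Put $\lambda=3\Lambda$.

- A coarse auditor has score $g=\mathbf 1[X\ge4\lambda]$ and rate $\eta=1$.
- The fine auditor has score $g=X/(100\lambda)$, clipped to $[-1,1]$, and rate $\eta=\min\{1,\sqrt{K/N}\}$.

### 4.3 The Policy

Set $S=B+K+\sqrt{KT/\ell}$ and $\epsilon=\Lambda^2\sqrt{dS/T}$.

**Algorithm 1: Audited selection, step $s$**

1. Each auditor whose block starts at $s$ draws a uniform target and empties its log.
2. The *leader* is an arm with the largest forecast. Set $\gamma_s(i)=\max_jf_s(j)-f_s(i)$ and $p_s(i)=\epsilon/(\epsilon+\gamma_s(i))$.
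3. Draw, independently and uniformly, a mode in {exploit, learn, probe}, an auditor $a$, and $U_s\in[0,1]$.
4. The candidate $i$ is the leader (exploit), a fresh draw from $a$'s distribution $w$ (learn), or $a$'s target (probe).
5. If $U_s\le p_s(i)$, pull $i$ twice. In probe mode, add $f_s(i)$ and both rewards to $a$'s log. In the other modes, feed the first reward to $i$'s forecaster.
6. If $U_s>p_s(i)$, pull the leader twice and discard the rewards.
7. Each auditor whose block ends at $s$ multiplies its target's weight by $e^{\eta g}$ and renormalizes.

Line 2 keeps the forecast cost of exploration below $\epsilon$. Line 5 ensures that a probe influences nothing until its block ends. Line 7 directs later learning steps toward badly forecast arms.

## 5 Theoretical Analysis

### 5.1 Lower Bounds

**Theorem 1 (Immediate Reaction).** *Let $B\ge2$ and $\tau=\lfloor\min\{T,\sqrt{KBT}\}\rfloor$. Every policy has $R_T\ge\tau/512$ in some simple environment with lag $0$ and at most $B$ changes.*

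*Proof.* In the null environment, arm 1 is Bernoulli$(3/4)$ and the others are Bernoulli$(1/2)$. Suppose the regret there is below $\tau/512$. Then arms $2,\dots,K$ receive at most $\tau/128$ pulls in expectation. Since $(K-1)\lfloor T/\tau\rfloor\ge KT/(4\tau)$, some arm $i\ge2$ and some interval of length $\tau$ have a pull count $n$ with $\mathbb En\le\tau^2/(32KT)\le B/32$.

On that interval, let the mean of arm $i$ be a fair bit, redrawn after each pull of $i$. Given the history, the bit is always fair. The history therefore has the same law as under the null, and the expected regret on the interval is at least $(7/8-3/4)\tau=\tau/8$.

There are at most $n+2$ changes, so capping matters with probability at most $\mathbb P(n\ge B-1)\le1/16$. The capped environment has regret at least $\tau/8-\tau/16$. ∎

With a positive lag, two consecutive pulls expose this construction. A small bias $\pm\Delta$ is harder to detect, but the environment must keep cancelling what the policy learns about its sign. We do this with few changes by using rare, large biases for short-term corrections and smaller biases for long-term ones.

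**Theorem 2 (Delayed Reaction).** *Let $\ell\ge1$ and $K\ge520$. For every policy, some simple environment with lag $\ell$ and at most $B$ changes gives*

$$R_T=\Omega\left(\min\left\{\frac{\sqrt{KBT}}{\Lambda},\ \Big(\frac K{\ell\Lambda}\Big)^{1/4}T^{3/4}\right\}\right).$$

*Proof.* Put

$$\Delta=10^{-3}\min\left\{\frac1\Lambda\sqrt{\frac{KB}T},\ \Big(\frac K{\ell T\Lambda}\Big)^{1/4}\right\}.$$

We prove $R_T=\Omega(\Delta T)$. By the stationary case of (F1), we may assume $\Delta^2\ge K/T$. Then $\Delta^4\le10^{-12}\Delta^2/(\ell\Lambda)$, so $\Delta\le h:=1/(32\sqrt{\ell\Lambda})$.

All rewards are Bernoulli. In the null environment $\mathbb P_0$, arm 1 has mean $1/2+\Delta/4$ and the others have mean $1/2$. Choose $i\ge2$ whose total pull count $N_i$ has $\mathbb E_0N_i\le2T/K$. With $n=\lceil64T/K\rceil\le65T/K\le T/8$, we have

$$\mathbb P_0(N_i\ge n)\le1/32.\tag{1}$$

The alternative $\mathbb P$ gives arm $i$ the mean $(1+\theta_t)/2$, where $\theta_t$ is constructed below.

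**Step 1: Balanced distributions.** Let $h_j=2^j\Delta$ for $0\le j<J$, with $J$ chosen so that $h/2<h_{J-1}\le h$. Since $\Delta\ge T^{-1/2}$, we have $J\le\Lambda$. For a distribution $\pi$ on the points $\pm h_j$, define

$$M_j(\pi)=\sum_{|\theta|\le h_j}\theta\,\pi(\theta),\qquad b_j=\frac{\Delta^2}{8Jh_j}.$$

Call $\pi$ *one-sided* if, for each $j\ge1$, it charges at most one of $\pm h_j$. Such a distribution is determined by the vector $M$. With $e_j=(M_j-M_{j-1})/h_j$,

$$\pi(\pm h_j)=\max\{\pm e_j,0\}\quad(j\ge1),\qquad \pi(\pm\Delta)=\frac12\Big(1-\sum_{j\ge1}|e_j|\pm\frac{M_0}\Delta\Big).\tag{2}$$

If $|M_j|\le b_j$ for all $j$, then $|e_j|\le3b_j/h_j=3\cdot4^{-j}/(8J)$. Thus $\sum_j|e_j|\le1/8$ and $|M_0|/\Delta\le1/8$, so (2) defines a distribution, which we call *balanced*. It satisfies

$$\pi(\Delta)\ge\frac38,\qquad \mathbb E_\pi\theta^2\le\Delta^2+\sum_{j\ge1}3b_jh_j\le2\Delta^2,\qquad|\mathbb E_\pi\theta|\le b_{J-1}\le8\Delta^2\sqrt{\ell\Lambda}.\tag{3}$$

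For any two one-sided distributions, (2) gives $\|\pi-\pi'\|_1\le2\sum_{j\ge1}|e_j-e'_j|+|M_0-M_0'|/\Delta$. Their total variation distance therefore satisfies

$$\mathrm{TV}(\pi,\pi')\le2\sum_{j\ge0}|M_j-M'_j|/h_j.\tag{4}$$

**Step 2: The environment.** Draw a common value $\theta_1=\dots=\theta_{\ell+1}$ from $\pi_0$, the uniform distribution on $\pm\Delta$. We maintain that the law $\pi_t$ of $\theta_{t+\ell+1}$ given $\mathcal F_t$ is balanced.

After round $t$, let $\pi'_t$ be the law of $\theta_{t+\ell}$ given $\mathcal F_t$. Its support lies in that of $\pi_{t-1}$, so it is one-sided. Reset to zero every coordinate with $|M_j(\pi'_t)|>b_j$, keep the others, and let $\pi_t$ be the resulting balanced distribution. Using fresh private randomness, generate $\theta_{t+\ell+1}$ from $\theta_{t+\ell}$ by a maximal coupling of $\pi'_t$ and $\pi_t$. This environment has lag $\ell$, and

$$\mathbb P(\theta_{t+\ell+1}\ne\theta_{t+\ell}\mid\mathcal F_t)=\mathrm{TV}(\pi'_t,\pi_t).\tag{5}$$

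Write $\bar\theta_t=\mathbb E[\theta_t\mid\mathcal F_{t-1}]$ and $x_t=2r_t-1$. Any function $Y$ of $\theta_1,\dots,\theta_{t+\ell}$ is fixed before round $t$, so Bayes' rule gives

$$\mathbb E[Y\mid\mathcal F_t]-\mathbb E[Y\mid\mathcal F_{t-1}]=\mathbf 1[A_t=i]\,\frac{x_t\operatorname{Cov}(Y,\theta_t\mid\mathcal F_{t-1})}{1+x_t\bar\theta_t}.\tag{6}$$

The denominator is at least $1/2$.

**Step 3: The most recent rewards reveal little.** Fix $s\le T$, and let $t$ run from $\max\{0,s-\ell-1\}$ to $s-1$. This takes at most $\ell$ increments.

The martingale $v_{s,t}=\mathbb E[\theta_s^2\mid\mathcal F_t]$ starts at no more than $2\Delta^2$. By (6), its increments have size at most $4hv_{s,t-1}$. Stop it when it first exceeds $4\Delta^2$. Azuma's inequality bounds the probability of stopping by $\exp(-1/(128\ell h^2))=T^{-8}$.

By (6) and Cauchy–Schwarz, the increment of $\mathbb E[\theta_s\mid\mathcal F_t]$ has size at most $8\Delta^2$ whenever $v_{s,t-1}$ and $v_{t,t-1}$ are at most $4\Delta^2$. This condition is predictable. By Azuma's inequality, the sum of the increments satisfying it has size at most $32\Delta^2\sqrt{\ell\Lambda}$, except with probability $2T^{-8}$.

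Combining these bounds with (3) and a union bound, with probability at least $1-3T^{-7}$,

$$v_{t,t-1}\le4\Delta^2\quad\text{and}\quad|\bar\theta_t|\le40\Delta^2\sqrt{\ell\Lambda}\qquad\text{for all }t\le T.\tag{7}$$

**Step 4: The arm is not found.** Let $\tau$ be the round of the $n$-th pull of arm $i$, or $T$ if there is none. The divergence of Bernoulli$((1+z)/2)$ from Bernoulli$(1/2)$ is at most $z^2$. For histories stopped at $\tau$, the chain rule and (7) give

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\le\mathbb E\sum_{t\le\tau}\mathbf 1[A_t=i]\,\bar\theta_t^2\le1600\,n\ell\Lambda\Delta^4+3T^{-6}\le\frac1{512}.$$

Pinsker's inequality and (1) yield $\mathbb P(N_i\ge n)\le1/16$.

**Step 5: There are few changes.** Let $C$ count the $t\le\tau$ with $\theta_{t+\ell+1}\ne\theta_{t+\ell}$. A coordinate that is reset satisfies $|M_j|/h_j\le M_j^2/(b_jh_j)=8JM_j^2/\Delta^2$. By (4) and (5),

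$$\mathbb EC\le\frac{16J}{\Delta^2}\sum_j\mathbb E\sum_{t\le\tau}\big(M_j(\pi'_t)^2-M_j(\pi_t)^2\big).$$

Since $M_j(\pi_0)=0$, replacing $\pi_t$ by $\pi_{t-1}$ can only increase the inner sum. Moreover, $M_j(\pi'_t)$ has conditional mean $M_j(\pi_{t-1})$ given $\mathcal F_{t-1}$, and $\{t\le\tau\}\in\mathcal F_{t-1}$. The inner expectation is thus at most

$$\mathbb E\sum_{t\le\tau}\big(M_j(\pi'_t)-M_j(\pi_{t-1})\big)^2\le8\Delta^2\,\mathbb E\sum_{t\le\tau}\mathbf 1[A_t=i]\,v_{t,t-1}.$$

Here we applied (6) to $Y=\theta_{t+\ell}\mathbf 1[|\theta_{t+\ell}|\le h_j]$, followed by Cauchy–Schwarz and (3). By (7) and the choice of $\Delta$,

$$\mathbb EC\le128J^2(4n\Delta^2+3T^{-6})\le B/16.$$

**Step 6: Total regret.** With probability at least $7/8$, both $N_i<n$ and $C\le B$ hold. On this event $\tau=T$, and capping has no effect. Each round with $\theta_t=\Delta$ and $A_t\ne i$ costs at least $\Delta/4$. Since $\mathbb P(\theta_t=\Delta)\ge3/8$, the capped environment gives

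$$R_T\ge\frac\Delta4\Big(\frac{3T}8-\frac T8-n\Big)\ge\frac{\Delta T}{32}.\qquad∎$$

### 5.2 Upper Bound

**Theorem 3 (Dynamic Regret of Audited Selection).** *In every environment with lag $\ell\ge1$, at most $B$ changes, and an essential set of size at most $d$, Algorithm 1 has*

$$R_T=O\Big(\Lambda^2\sqrt{dT\big(B+K+\sqrt{KT/\ell}\big)}\Big).$$

*Proof.* Let $y_s(i)=\mu_i(2s-1)-f_s(i)$ be the forecast error. The main task is to show that, for every fixed arm $u$,

$$W(u):=\mathbb E\sum_sp_s(u)\,y_s(u)^2=O(\Lambda^4S).\tag{8}$$

**Step 1: Errors on fed rewards.** For $r\in[0,1]$, the map $z\mapsto e^{-(z-r)^2/2}$ is concave on $[0,1]$. By Jensen's inequality and telescoping of the total weight, a forecaster's loss exceeds that of any grid sequence by at most $2\ln(1/\text{prior})$. For a sequence with $k$ changes, this is $O((k+1)\Lambda)$.

Apply this on each run to the rounded true means. Rounding costs at most $2$ in total. The conditional expected excess loss of a forecast over the true mean is $y_s(i)^2$. Summing over arms,

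$$F:=\mathbb E\sum_{(s,i)\text{ fed}}y_s(i)^2=O((B+K)\Lambda).\tag{9}$$

**Step 2: What a score measures.** Fix an auditor $a$ and one of its blocks $I$. The block has at most $\ell+1$ rounds, so all its distributions are fixed at its start. We may draw its whole reward table then, with independent entries.

Let $\mathcal G$ contain the seed, everything before $I$, and all draws during $I$ except two things: $a$'s target, and the table entries in $a$'s probe steps. Neither is used elsewhere before $I$ ends. Hence all $f_s,p_s,y_s$ with $s\in I$ are $\mathcal G$-measurable.

For each arm $i$, let $X_I(i)$ and $g_I(i)$ be the statistic and score that would result if $i$ were the target. The actual target is uniform and independent of these values and $\mathcal G$. Let $P_I(i)$ be the $\mathcal G$-measurable set of $a$'s probe steps in $I$ with $U_s\le p_s(i)$. Put

$$Q_I(i)=\sum_{s\in P_I(i)}y_s(i)^2,\qquad\bar Q_I(i)=\frac1{3m}\sum_{s\in I}p_s(i)\,y_s(i)^2.$$

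Call $(I,i)$ *still* if $\mu_i$ is constant over the rounds of $I$. This is determined at the start of $I$. For each auditor, at most $B$ pairs are not still.

Consider a still pair with mean $\mu$ and $k=|P_I(i)|\ge1$. Given $\mathcal G$, the variables $Z=\sqrt k(\bar r-\mu)$ and $Z'=\sqrt k(\bar r'-\mu)$ are independent and centered. Dropping indices,

$$X=Q+\beta(Z+Z')+ZZ',\qquad\beta=k^{-1/2}\sum_{s\in P_I(i)}y_s(i),\qquad|\beta|\le\sqrt Q.$$

Thus $\mathbb E[X\mid\mathcal G]=Q$. By Hoeffding's inequality, $|Z|,|Z'|\le\sqrt{\lambda/2}$ except with conditional probability $4T^{-3}$. Outside that exceptional event,

$$Q/2-2\lambda\le X\le3Q/2+2\lambda.\tag{10}$$

Both conclusions also hold for $k=0$. Always $|X|\le T$.

Put $c=26\lambda$. Under (10), a coarse score of $1$ requires $Q\ge\lambda$ and is guaranteed by $Q\ge12\lambda$. The fine score is unclipped if $Q\le56\lambda$, and is at least $c/(100\lambda)$ otherwise. For still pairs, up to additive errors of $O(T^{-2})$, we obtain

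$$\frac Q\lambda\ \ge\ \mathbb E[g\mid\mathcal G]\ \ge\ \begin{cases}\mathbf 1[Q\ge12\lambda]&\text{(coarse)},\\ \min\{Q,c\}/(100\lambda)&\text{(fine)}.\end{cases}\tag{11}$$

**Step 3: Comparing $Q$ and $\bar Q$.** Over the steps of $I$, the increments of $Q$ lie in $[0,1]$, and their conditional means given the past are the increments of $\bar Q$. Conditionally on the start of $I$,

$$\mathbb EQ=\mathbb E\bar Q,\qquad\mathbb P(\bar Q>c,\ Q<12\lambda)\le T^{-3},\qquad\mathbb E\min\{\bar Q,c\}\le3\,\mathbb E\min\{Q,c\}.\tag{12}$$

For the second claim, $e^{-z}\le1-z/2$ on $[0,1]$ gives $\mathbb Ee^{\bar Q/2-Q}\le1$, and Markov's inequality applies.

For the third, stop both sums when the partial sum of $Q$ first reaches $c$. The stopped sums have equal expectations, and the stopped $Q$ is at most $2\min\{Q,c\}$. If stopping does not occur, $\bar Q$ equals its stopped value. If it occurs, $\min\{\bar Q,c\}\le c=\min\{Q,c\}$.

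**Step 4: No arm accumulates a large score.** Let $w_I$ be the auditor's distribution during $I$. At step $s\in I$, a learning step of this auditor feeds arm $i$ with probability $w_I(i)p_s(i)/(3m)$. Hence

$$\mathbb E\sum_{I,i}w_I(i)Q_I(i)=\mathbb E\sum_{I,i}w_I(i)\bar Q_I(i)\le F.$$

Pairs that are not still contribute at most $B$ to the weighted score. By (9) and (11),

$$\mathbb E\sum_{I,i}w_I(i)g_I(i)\le B+F/\lambda+O(1)=O(B+K).\tag{13}$$

Let $i_I$ be the target in block $I$. The weight of $u$ starts at $1/K$ and never exceeds $1$. Using $\ln(1+z)\le z$, and $e^z\le1+z+z^2$ for $|z|\le1$, we get

$$\eta\sum_I\mathbf 1[i_I=u]\,g_I(u)\le\ln K+\sum_Iw_I(i_I)\big(\eta g_I(i_I)+\eta^2g_I(i_I)^2\big).$$

Taking expectations and multiplying by $K/\eta$ gives

$$\mathbb E\sum_Ig_I(u)\le\frac{K\ln K}\eta+\mathbb E\sum_{I,i}w_I(i)\big(g_I(i)+\eta g_I(i)^2\big).$$

For a coarse auditor, $g^2=g$. For the fine auditor, the quadratic terms total at most $\eta N\le\sqrt{KN}$, and $K/\eta\le K+\sqrt{KN}$. In both cases (13) yields

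$$\mathbb E\sum_Ig_I(u)=O(\Lambda S).\tag{14}$$

**Step 5: Proof of (8).** Call a block *quiet* if $(I,u)$ is still and $\bar Q_I(u)\le c$. Applying (11), (12) and (14) to each coarse auditor shows that the expected number of non-quiet blocks, over all lengths, is $O(\Lambda^2S)$. Applying them to the fine auditor gives

$$\mathbb E\sum_{I:\ (I,u)\text{ still}}\min\{\bar Q_I(u),c\}\le300\lambda\Big(\mathbb E\sum_Ig_I(u)+B+O(1)\Big)=O(\Lambda^2S),\tag{15}$$

where $I$ ranges over the longest blocks.

Starting from the longest blocks, repeatedly split each non-quiet block into its at most two sub-blocks, stopping at single steps. Every final piece has $\bar Q\le c$. The quiet longest blocks are covered by (15). The number of other pieces is at most twice the number of non-quiet blocks. Therefore

$$W(u)/(3m)=O(\Lambda^2S)+2c\cdot O(\Lambda^2S),$$

which proves (8).

**Step 6: Total regret.** Let $u_s\in D$ be a best arm in round $2s-1$, and let $a_s$ be the arm pulled in step $s$. The regret of that round equals

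$$\big(y_s(u_s)-\gamma_s(u_s)\big)+\gamma_s(a_s)-y_s(a_s).$$

Let $W=\max_uW(u)$. We bound the expected sum of each term.

- Since $\gamma=\epsilon/p-\epsilon$, we have $y-\gamma\le\epsilon+py^2/(4\epsilon)$. The first term contributes at most $\epsilon T+dW/(4\epsilon)$.
- Since $p_s(i)\gamma_s(i)\le\epsilon$ and the leader has $\gamma=0$, the second contributes at most $\epsilon T$.
- The leader is fed with probability at least $1/3$, so its squared errors total at most $3F$ in expectation. Pulled learning candidates add at most $F$. Pulled probe targets add at most $W/3$, by their uniformity and (12). By Cauchy–Schwarz, the third term contributes at most $\sqrt{T(4F+W)}$.

The two rounds of a step have equal regret, except in at most $B$ steps. Thus

$$R_T=O\big(\epsilon T+d\Lambda^4S/\epsilon+\Lambda^2\sqrt{TS}+B\big).$$

Substituting $\epsilon$ and using $B\le\sqrt{BT}$ completes the proof. ∎

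### 5.3 The Minimax Rate and Its Scope

**Corollary 4 (Minimax Regret).** *Let $\Phi=\min\{T,\sqrt{KBT},\sqrt{(B+K)T}+(K/\ell)^{1/4}T^{3/4}\}$, with the third entry infinite for $\ell=0$. For all parameters of Section 3.1,*

$$\Omega(\Phi/\Lambda)\le R^*\le O(\sqrt d\,\Lambda^2\Phi).$$

*Proof.* The upper bound combines $R_T\le T$, (F2) and Theorem 3. If $B=1$ or $K<520$, the lower bound follows from (F1). Otherwise use Theorem 1 for $\ell=0$, and (F1) together with Theorem 2 for $\ell\ge1$. ∎

Sow et al. count breakpoints rather than changes. Theorems 1 and 2 hold under either count. The next result shows that no policy achieves the bound of Theorem 3 under theirs.

**Proposition 5 (Simultaneous Changes).** *Let $\ell\ge1$ and $\rho=\min\{KB,(K/\ell^2)^{1/5}T^{4/5}\}$. Every policy has $R_T=\Omega(\rho)$ in some environment with lag $\ell$, at most $B$ breakpoints, and an essential set of size at most two.*

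*Proof.* By the stationary case of (F1), assume $\rho\ge16K$. Put $\Delta=\rho/(2T)$, $E=\lfloor B/2\rfloor$ and $n=\lfloor\rho/(8K)\rfloor$, so that $\rho/(16K)\le n\le E/2$. Divide the horizon into $E$ epochs of length at least $T/(2E)$. All rewards are Bernoulli.

**Step 1: The null environment.** Arm 1 has mean $1/2+\Delta/4$. In each epoch, every other arm is independently *off* (mean $0$) or *on* (mean $1/2$) with equal probability. Let $V_i$ count the epochs in which arm $i\ge2$ is pulled. Its first pull in an epoch costs at least $1/4$ in expectation. If the regret is below $\rho/512$, some $i\ge2$ therefore has $\mathbb E_0V_i\le\rho/(64K)\le n/4$.

**Step 2: The alternative.** In each epoch where arm $i$ is on, give it mean $(1\pm\Delta)/2$ with a fresh uniform sign. If its first pull in that epoch is at round $t$, set its mean to $1/2$ from round $t+\ell+1$ until the epoch ends. This has lag $\ell$, at most $2E\le B$ breakpoints, and essential set $\{1,i\}$.

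In both environments, the rewards of arm $i$ in these windows can be read, in order of use, from a list of independent vectors in $\{0,1\}^{\ell+1}$. The vectors are uniform under the null and follow the mixture over signs under the alternative. All other randomness is shared. The event $V_i\ge n$ depends on at most the first $n$ vectors.

By the choice of $\rho$, we have $n(\ell+1)^2\Delta^4\le1/32$. The $\chi^2$-divergence of one mixture vector from a uniform vector is

$$\tfrac12\big((1+\Delta^2)^{\ell+1}+(1-\Delta^2)^{\ell+1}\big)-1\le\cosh\big((\ell+1)\Delta^2\big)-1\le(\ell+1)^2\Delta^4.$$

Since $\mathrm{KL}\le\chi^2$, Pinsker's inequality gives $\mathbb P(V_i\ge n)\le1/4+1/8$.

**Step 3: Total regret.** In expectation, at least $E/4$ epochs contain no pull of arm $i$. Whether an epoch contains such a pull is independent of the arm's status and sign in that epoch. With probability $1/4$ the arm is on with positive sign, and each round then costs at least $\Delta/4$. Hence

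$$R_T\ge\frac E4\cdot\frac14\cdot\frac T{2E}\cdot\frac\Delta4=\frac{\rho}{256}.\qquad∎$$

Table 1 compares the regimes. In this example, removing the redundant arms in advance turns linear regret into $T^{3/4}$ when the reaction is immediate. It saves at most logarithmic factors when the lag is long.

*Table 1. Minimax regret for $K=B=\sqrt T$ and $d=2$, up to logarithmic factors.*

| Setting | Regret |
|---|---|
| Redundant arms removed in advance, any lag | $T^{3/4}$ |
| All arms, $\ell=0$ | $T$ |
| All arms, $1\le\ell\le\sqrt T$ | $T^{7/8}\ell^{-1/4}$ |
| All arms, $\ell\ge\sqrt T$ | $T^{3/4}$ |
| All arms, $\ell=1$, with $B$ counting breakpoints | at least $T^{9/10}$ |

## 6 Conclusion

When rewards react immediately, no selection policy can make redundant heuristics free, even if their means are constant and always below that of another heuristic. This gives a worst-case reason for the pruning done by Sow et al. For a fixed number of essential arms, known parameters, and changes counted arm by arm, we determined up to logarithmic factors how lag reduces this cost.

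The exact dependence on $d$ remains open, as does the minimax rate at positive lag when simultaneous changes count once. Our regret is also measured along the policy's own run, so it does not compare the final solutions of two different searches.
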